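# Conformal Prediction Beyond the Missing Mass: The Query Cost of Sets That Contain Unseen Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction with a query oracle builds its sets from sampled outputs, and returns "everything else" when too much probability remains unseen. For long outputs, almost all of the probability can remain unseen. We show that the fallback can be avoided, still using samples alone, when the model can complete a partial output. Our sets are represented by membership tests that make at most $B$ queries, and their coverage is distribution-free. We study their size for strings of $L$ tokens from a fixed vocabulary of size $V$, with a perfect oracle, relative to the smallest set at a fixed higher coverage level. If the model continues prefixes and $L\ll B\ll L^2$, the minimax logarithm of the size ratio is
$$(1+o(1))\,\frac{(V-1)^2}{2V}\,\frac{L^2}{B}.$$
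A constant ratio therefore costs $\Theta(L^2)$ queries, whereas no subexponential number of ordinary samples suffices. If the model can instead fill in arbitrary positions, $O(L^{3/2}\log^3L)$ queries suffice for every distribution. This last result rests on a new likelihood estimator built from the missing mass of individual tokens.

## 1 Introduction

A generative model is often available only as a sampler. Its users still need to know which outputs are plausible, for example to screen a proposed program or an extracted record. Conformal prediction (CP) provides a set $C(X)$ with $\Pr[Y\in C(X)]\ge1-\alpha$ [1]. When probabilities are known, the smallest such sets consist of the most probable labels [2].

Noorani, Kiyani, Pappas and Hassani [3] asked what can be done with samples alone. Their framework, Conformal Prediction with Query Oracle (CPQ), returns sampled labels and possibly a fallback label `EE`, which stands for everything unseen. The need for `EE` is governed by the missing mass, the probability that the true label was never sampled.

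This approach needs at least as many queries as there are labels in an informative set. For strings of length $L$, that number can be exponential in $L$, even when the best set is an exponentially small fraction of all strings. Many generators, however, accept a partial output and complete it. This suggests the question: *how many queries does it take to define a nearly smallest prediction set whose members have never been sampled?*

We answer it sharply for models that continue a prefix, and show that models that fill in blanks do polynomially better. The vocabulary is fixed throughout.

1. **A sharp law for continuation queries** (Theorem 3.1). For $L\ll B\ll L^2$, the budget adds an explicit term $A(y)^2/(2B)$ to the surprisal of each string. One algorithm attains the resulting set size under a moment condition. For a perfect oracle, no procedure does better on a small random perturbation of any given model. Both bounds allow an arbitrarily small slack in coverage.
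2. **A subquadratic estimator for infilling queries** (Theorem 3.2). For every distribution $\pi$ and $Y\sim\pi$, we estimate $\pi(Y)$ with constant expected logarithmic loss from $O(L^{3/2}\log^3L)$ expected queries.
3. **A separation of three oracles** (Theorem 3.3). With a perfect oracle and a fixed coverage slack, a constant size ratio needs exponentially many ordinary samples, $\Theta(L^2)$ continuation queries, and at most $O(L^{3/2}\log^3L)$ infilling queries.

### 1.1 Related works

**Conformal prediction from samples.** CPQ [3] and the methods in [4, 5] select among generated outputs. Azizi [6] reports that, at a fixed sampling budget, the CPQ calibration step adds the fallback to every set in most of the configurations tested. Zheng and Zhu [7] optimize the allocation of samples against set volume. These methods use complete, unconditioned generations. For strings, Theorem 3.3(a) limits all methods of that kind in the worst case.

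**Conditional sampling.** The closest technical work is by Adar, Fischer and Levi [8]. They simulate a distribution on $L$ bits to Kullback–Leibler error $\varepsilon$ with $O(L^2/\varepsilon)$ prefix queries per evaluated string, and prove that this order is necessary for estimating probabilities from prefix queries. The quadratic upper bound is thus essentially theirs. For prefixes, we add the exact leading term and a lower bound for all prediction sets, whether or not they estimate probabilities. Infilling is known as subcube conditioning [9]. To our knowledge, the best previous bound in that model was also quadratic.

## 2 Problem formulation

Labels are strings in $[V]^L$, where $V\ge2$ is fixed and $L\ge2$. For each prompt $x$, the generator has a distribution $\pi(\cdot\mid x)$. We usually suppress $x$. The oracle is *perfect* if the true label has law $\pi$, as is also assumed in the optimality analysis of [3].

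A query returns one complete string, drawn with fresh randomness. We compare three kinds.

- A **plain** query samples from $\pi$. This is the oracle of [3].
- A **continuation** query specifies a prefix $u$ and generates the remaining tokens from the next-token distributions, starting with $\pi(\cdot\mid u)$.
- An **infilling** query specifies values $y_S$ on a set $S$ of positions and samples from $\pi(\cdot\mid y_S)$.

If a condition has probability zero, the oracle uses an arbitrary fixed distribution for that condition.

A *procedure with budget $B$* has a preliminary stage, which includes calibration, and a randomized test. On input $y$, the test makes at most $B$ further queries and accepts or rejects. The prediction set $C$ consists of the accepted strings. Tests are run on demand and their results stored, so $C$ is a well-defined random set. Its randomness is independent of the true test label, given the prompt and the model.

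We allow up to $N=\lfloor e^{\sqrt L}\rfloor$ preliminary queries. This generous allowance strengthens the lower bounds. Polynomially many suffice for the upper bounds.

Let $K_\pi(\alpha')$ be the least size of a set with $\pi$-probability at least $1-\alpha'$. Fix $0<\alpha'<\alpha<1$. For a single prompt and a perfect oracle, the *minimax excess* is
$$\mathcal E(L,B)=\inf_C\ \sup_\pi\ \log\frac{\mathbb E_\pi|C|}{K_\pi(\alpha')}.$$
The infimum is over procedures with budget $B$ and coverage at least $1-\alpha$ for every $\pi$. A subscript indicates the oracle.

Logarithms are natural, limits are as $L\to\infty$, and $f\ll g$ means $f/g\to0$. Constants may depend on $V,\alpha,\alpha'$.

## 3 Algorithmic Principles

Call a random function $\hat\pi\ge0$ a *normalized score* if
$$\sum_y\mathbb E\,\hat\pi(y)\le1. \tag{1}$$
The set $\{y:\hat\pi(y)\ge e^{-t}\}$ then has expected size at most $e^t$. We therefore seek normalized scores with small *loss* $\log(\pi(Y)/\hat\pi(Y))$. Accuracy on typical strings alone would not suffice, since exponentially many improbable strings might also be accepted. Proofs are in Appendix A.

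### 3.1 Principle 1: Square-Root Allocation Along the Prefix

For a string $y$, write $p_i=\pi(y_i\mid y_{<i})$ and $a(p)=(1-p)/\sqrt p$. Define
$$A(y)=\sum_{i=1}^La(p_i),\qquad R(y)=\sum_{i=1}^L\frac1{p_i},\qquad J(y)=\log\frac1{\pi(y)}+\frac{A(y)^2}{2B}.$$
Let $j_\beta$ be the lower $\beta$-quantile of $J(Y)$, and put $\Delta=L^2/B$.

The following calculation motivates $J$. A continuation of a prefix of $y$ supplies one trial at each position until its first disagreement with $y$. Making $n_i$ trials at each position $i$ thus costs about $\sum_in_i(1-p_i)$ queries. It estimates $\log\pi(y)$ with variance about $\sum_i(1-p_i)/(n_ip_i)$. The best allocation is $n_i\propto p_i^{-1/2}$, with variance $A(y)^2/B$. An unbiased estimate of $\pi(y)$ loses half of this variance on the logarithmic scale.

**Theorem 3.1 (Optimal Set Size with Continuation Queries).** *Let $L\ll B\ll L^2$ and fix $0<\delta<\min(\alpha,1-\alpha)$. The following hold for all large $L$.*

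*(a) Let $(X,Y)$ have any law with $\mathbb E R(Y)=O(L)$. Algorithm 1, calibrated on $n\gg L$ i.i.d. examples, has coverage at least $1-\alpha$ and*
$$\log\mathbb E|C(X)|\le j_{1-\alpha+\delta}+\delta\Delta .$$

*(b) Let $\pi$ be random as follows. The vectors $\pi(\cdot\mid u)$ are fixed for prefixes shorter than some $d=o(L)$. All others are independent Dirichlet vectors whose parameters are at least $1$ and sum to at most $\Gamma=o(B/L)$. Let $Y\sim\pi$, and take all probabilities and quantiles under this joint law. Every procedure with budget $B$ and coverage at least $1-\alpha$, even one that knows the Dirichlet parameters, satisfies*
$$\log\mathbb E|C|\ge j_{1-\alpha-\delta}-\delta\Delta .$$

A perfect oracle has $\mathbb ER(Y)\le VL$. Hence (a) applies to a population of prompts whose models are drawn as in (b), and the two bounds match up to $\delta$. In (b), one may take parameters $1+\gamma\pi_0(\cdot\mid u)$ with $1\ll\gamma\ll B/L$. This gives a vanishing perturbation of the next-token probabilities of any known model $\pi_0$.

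### 3.2 Principle 2: Correcting with the Missing Mass of Tokens

With infilling, we can fix the tokens of $y$ in a random order. Each completion then carries information about every position still free. On average, fixing one more token changes the other marginals only slightly, so estimates of them can be reused for about $\sqrt L$ steps. This gives a loss of order $\sqrt L$ from order $L$ queries.

Repetition alone does not remove this loss, because it is a bias. We correct the bias by drawing fresh completions and recording the fraction of free positions where the token of $y$ has not yet appeared. This is a missing mass for tokens. Because it is averaged over many weakly dependent positions, it can be measured with little noise.

**Theorem 3.2 (A Subquadratic Score).** *For $0<\varepsilon\le\sqrt L$, Algorithm 2 with a suitable number of passes, depending only on $V,L,\varepsilon$, is a normalized score for every $\pi$. For $Y\sim\pi$, it satisfies*
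$$\mathbb E\log\frac{\pi(Y)}{\hat\pi(Y)}\le\varepsilon+\frac2L$$
*and makes $O(L^{3/2}\log^3L/\varepsilon)$ infilling queries in expectation.*

### 3.3 The Three Oracles Compared

**Theorem 3.3 (Minimax Excess).** *Fix $V\ge2$ and $0<\alpha'<\alpha<1$.*

*(a) If $\log B=o(L)$, then $\mathcal E_{\rm plain}(L,B)=(1-o(1))L\log V$.*

*(b) If $L\ll B\ll L^2$, then*
$$\mathcal E_{\rm cont}(L,B)=(1+o(1))\frac{(V-1)^2}{2V}\frac{L^2}{B}.$$
*For general budgets, $\mathcal E_{\rm cont}$ is bounded above if and only if $B=\Omega(L^2)$.*

*(c) For all $B\ge1$,*
$$\mathcal E_{\rm infill}(L,B)\le O\!\left(1+\min\left\{\frac L{\sqrt B},\ \frac{L^{3/2}\log^3L}{B}\right\}\right).$$

Part (a) says that, in the worst case, plain queries cannot improve on `EE` to first order in the exponent.

## 4 Finite Sample Algorithm

Neither score below uses any knowledge of $\pi$.

**Algorithm 1 (continuation score for $y$).** Let $b=\lfloor\sqrt{B/L}\rfloor$ and $\eta=(B/L)^{-1/16}$.

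1. *Pilot.* Make $b$ queries at each prefix $y_{<i}$, and let $N_i$ count those whose next token is $y_i$. Set
$$s_i=\sqrt{\frac{N_i+1}{b+1}},\qquad \tilde A=\sum_i\Big(\frac1{s_i}-s_i\Big),\qquad c=\frac{B}{\tilde A+\eta L},\qquad k_i=\lceil cs_i\rceil .$$
2. *Main stage.* For $i=1,\dots,L$, inspect token $i$ of continuations of $y_{<i}$ until $k_i+1$ of them equal $y_i$. First use the main-stage strings that matched at position $i-1$, then make new queries. Let $T_i$ be the number inspected.
3. Return $\hat\pi(y)=\prod_ik_i/(T_i-1)$. If more than $B$ queries would be needed, stop and return $0$.

**Algorithm 2 (infilling score for $y$).** Let $\ell=\lceil\sqrt L\rceil$, $M=V^2L^4$ and $H=\sum_{r=1}^M1/r$. Choose a number of passes $m\ge4H+1$ and put $\lambda=1/(m-1)$. Truncate the binomial series of $p^{-\lambda}$:
$$\varphi(p)=1+\sum_{r=1}^Mc_r(1-p)^r,\qquad c_r=\frac\lambda r\prod_{j=1}^{r-1}\Big(1+\frac\lambda j\Big).$$
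A pass starts with $S=\emptyset$ and $F=1$, and has rounds $k=0,\dots,L-1$. Write $\langle\cdot\rangle$ for the average over positions $i\notin S$.

1. *Predict.* If $\ell$ divides $k$, draw $\ell$ completions of $y_S$. For each $i\notin S$, set $q_i=(N_i+1)/(\ell+V)$, where $N_i$ counts those with token $y_i$ at position $i$. Otherwise keep the previous $q_i$.
2. *Correct.* Draw $\xi$ uniformly from $[0,1]$. For a fresh sequence of completions of $y_S$, define
$$u_r=\Big\langle\frac{\mathbf 1\{\text{none of the first $r$ has $y_i$ at position $i$}\}}{\varphi(q_i)}\Big\rangle,\qquad \bar u_r=\Big\langle\frac{(1-q_i)^r}{\varphi(q_i)}\Big\rangle,$$
and $\omega_r=\max\{1/r,u_{r-1},\bar u_r\}$. Draw the $r$th completion as long as $r\le M$ and $\xi\le\omega_r$. Since $\omega_r$ is nonincreasing, this determines
$$\zeta_k=\sum_{r=1}^Mc_r\,\mathbf 1\{\xi\le\omega_r\}\,\frac{\bar u_r-u_r}{\omega_r}.$$
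3. *Advance.* Choose $i_k\notin S$ uniformly, multiply $F$ by $(1+\zeta_k)/\varphi(q_{i_k})$, and add $i_k$ to $S$.

From independent passes $F_1,\dots,F_m$, return $\hat\pi(y)=e^{-2/L}\prod_{j=1}^mF_j^{1-1/m}$.

**Calibration.** Compute $-\log\hat\pi(Y_j\mid X_j)$ independently for $n$ calibration examples. Let $\hat t$ be the $\lceil(n+1)(1-\alpha)\rceil$th smallest among these values and $\infty$. The prediction set is
$$C(x)=\{y:-\log\hat\pi(y\mid x)\le\hat t\}.$$

**Theorem 4.1 (Coverage and Size).** *If calibration and test examples are exchangeable, then $\Pr[Y\in C(X)]\ge1-\alpha$ for any oracle. Suppose also that they are i.i.d., that (1) holds for each prompt, and that $\Pr[-\log\hat\pi(Y\mid X)\le t]\ge1-\alpha+\delta$. Then, for $n\ge2/\delta$,*
$$\mathbb E|C(X)|\le e^t+V^Le^{-n\delta^2/2}.$$

## 5 Extended Related Works

**Likelihood estimation by simulation.** The factors in Algorithm 1 are Haldane's inverse sampling estimators [10]. Products of this kind appear in multilevel splitting with a fixed number of successes [11]. Harmonic sums as unbiased estimates of log-probabilities, and the allocation of repetitions among them, appear in [12]. The first step of our lower bound is a standard information-spectrum argument [13].

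**Random orders.** Averaging over all free positions is used to train order-agnostic models [14]. The fact that random conditioning weakens pairwise dependence is the pinning lemma [15, 16]. Anari, Gao and Rubinstein [17] use it for parallel sampling from exact marginals, and our $L/\sqrt B$ bound is a direct application of the same idea. Randomized truncation of a series is also standard [18]. The new step in Theorem 3.2 is a bounded correction that removes the bias of reused predictions while preserving (1), with no lower bound on token probabilities.

## 6 Conclusion and Limitations

When a generator can complete partial outputs, a prediction set need not be confined to what has been sampled. We determined the cost of such sets for continuation queries and showed that infilling lowers it polynomially.

We have no matching lower bound for infilling, so the exponent $3/2$ may not be optimal. The infilling result assumes that all completions come from one joint distribution. Our sets support membership tests and are generally too large to list. Labels are exact strings rather than semantic classes, the vocabulary is fixed, and we count calls rather than generated tokens. Finally, the size comparisons allow a small change in coverage. When the surprisal fluctuates on a scale much larger than $L^2/B$, that change can outweigh the budget term in Theorem 3.1.

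## Appendix A: Proofs

The symbols $O_P$ and $o_P$ refer to an arbitrary sequence of instances and procedures satisfying the hypotheses. Theorem 4.1 is proved independently in A.4.

### A.1 Proof of Theorem 3.1

**Lemma A.1 (Inverse Sampling).** *Let $T$ be the number of Bernoulli$(p)$ trials needed for $k+1$ successes, where $p>0$ and $k\ge1$. Then $\hat p=k/(T-1)$ satisfies*
$$\mathbb E\hat p=p,\qquad \mathbb E\log\frac p{\hat p}\le\frac{1-p}{2k},\qquad \mathbb E\log^2\frac p{\hat p}\le\frac{1-p}k .$$

*Proof.* Given $T$, the first trial succeeds with probability $k/(T-1)$. This proves unbiasedness. Also, $\mathbb E[p/\hat p]=1+(1-p)/k$, so the last claim follows from $\log^2x\le x+x^{-1}-2$.

Let $H_n$ be the harmonic numbers. For $n\ge k+1$,
$$\frac{\Pr[T>n]}n=\int_p^1\binom{n-1}{k}z^k(1-z)^{n-k-1}\,dz .$$
Summing over $n$ gives $\mathbb E[H_{T-1}-H_k]=\int_p^1dz/z=-\log p$. The sequence $H_n-\log n-1/(2n)$ is increasing, by the trapezoid bound for $1/z$. Therefore
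$$\mathbb E\log\frac p{\hat p}=\mathbb E\big[(H_k-\log k)-(H_{T-1}-\log(T-1))\big]\le\mathbb E\Big[\frac1{2k}-\frac1{2(T-1)}\Big]=\frac{1-p}{2k}.\qquad\square$$

**Part (a).** First ignore the cap on queries. Token $i$ of a reused string is independent of everything inspected earlier, given its prefix. Thus, given the pilot, the $T_i$ are independent negative binomial variables. Lemma A.1 gives $\mathbb E\hat\pi(y)=\pi(y)$ when $\pi(y)>0$. The cap can only lower the score, and it forces the score to zero when $\pi(y)=0$. Hence (1) holds.

*The pilot.* Put $\tau=B/L$. For fixed $y$, binomial calculations give $\mathbb E|s_i^2-p_i|\le b^{-1/2}$ and $\mathbb Es_i^{-2}\le1/p_i$. Since $(s_i-\sqrt{p_i})^2\le|s_i^2-p_i|$, Cauchy–Schwarz gives
$$\mathbb E|s_i-\sqrt{p_i}|\le b^{-1/4},\qquad \mathbb E|s_i^{-1}-p_i^{-1/2}|\le b^{-1/4}/p_i .$$
Now take $y=Y$. As $\mathbb ER=O(L)$ and $A\le\sqrt{LR}$,
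$$A=O_P(L),\qquad \tilde A=A+o_P(L),\qquad \sum_i\frac{1-p_i}{s_i}=A+o_P(L). \tag{2}$$

*The budget.* Set $s_0=0$. At least $cs_{i-1}$ strings are available for reuse at position $i$. Since $1/s_i\ge s_{i-1}$, the number of new queries there is at most $(T_i-c/s_i)^++c/s_i-cs_{i-1}$. The total is therefore at most
$$bL+c(\tilde A+1+W),\qquad W=\sum_i(T_i/c-1/s_i)^+ .$$
Given $X$, $Y$ and the pilot, $T_i$ has mean at most $(cs_i+2)/p_i$ and standard deviation at most $\sqrt{c+2}/p_i$. The $i$th term of $W$ thus has conditional mean at most
$$\frac1{p_i}\Big(|s_i^2-p_i|^{1/2}+\frac{2+\sqrt{c+2}}c\Big).$$
Because $\tilde A\le L\sqrt{b+1}$, we have $c\ge\tau^{3/4}/3$. Hence $\mathbb EW=O(\tau^{-1/8}L)$, and $bL/c+1+W=o_P(\eta L)$. As $B=c(\tilde A+\eta L)$, the probability of exceeding the cap tends to zero.

*The loss.* Under the same conditioning, Lemma A.1 shows that the uncapped loss has mean at most $\mu=\sum_i(1-p_i)/(2cs_i)$ and variance at most $2\mu$. By (2), $\mu=A^2/(2B)+o_P(\Delta)$. Since $\Delta\to\infty$, Chebyshev's inequality gives
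$$-\log\hat\pi(Y)\le J(Y)+o_P(\Delta).$$
Apply Theorem 4.1 with $t=j_{1-\alpha+\delta}+\delta\Delta/2$ and slack $\delta/2$. Its second term vanishes because $n\gg L$. This proves (a).

**Part (b).** We give the procedure extra information, which can only help it.

*Reduction to Beta variables.* When a preliminary query returns a string, reveal the next-token vectors at all its proper prefixes. Also reveal those at prefixes shorter than $d$. The revealed prefixes form a tree $\mathcal T$ with at most $NL+V^d=e^{o(L)}$ nodes. The other vectors retain their independent prior laws.

For the test of $y$, let $I=\{i:y_{<i}\notin\mathcal T\}$. Reveal all vectors off the path of $y$. For $i\in I$, reveal the relative probabilities of the tokens other than $y_i$. By the independence property of the Dirichlet law, the remaining unknowns $(p_i)_{i\in I}$ are independent Beta variables.

A query off the path now gives no information about them. A query on the path gives a run of successes and at most one failure. Let $\mathcal G_y$ be all information held when the test ends, including its random choices. For any adaptive test, the posterior is a product of laws $\mathrm{Beta}(g_i,f_i)$ with
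$$g_i,f_i\ge1,\qquad \sum_{i\in I}f_i\le B+\Gamma L. \tag{3}$$
Put $n_i=g_i+f_i$, $\bar p_i=g_i/n_i$ and $\bar\pi(y)=\mathbb E[\pi(y)\mid\mathcal G_y]$. For every $t$,
$$\Pr[Y\in C,\ \bar\pi(Y)\le e^{-t}]=\sum_y\mathbb E\big[\bar\pi(y)\mathbf 1\{y\in C,\ \bar\pi(y)\le e^{-t}\}\big]\le e^{-t}\,\mathbb E|C|. \tag{4}$$

*The posterior loss.* Conditioning also on $Y=y$ multiplies the posterior density by $\prod_{i\in I}p_i$. The $p_i$ then become independent $\mathrm{Beta}(g_i+1,f_i)$ variables. Write $\mathbb E'$ for this conditional expectation, and consider
$$Z=\log\frac{\pi(Y)}{\bar\pi(Y)}=\sum_{i\in I}\log\frac{p_i}{\bar p_i}.$$
Let $w_i=1/g_i-1/n_i\le1$. The digamma function $\psi$ satisfies $\psi'(z+1)\le1/(z+\frac12)$ and $-\psi''(z+1)\le z^{-2}$, by comparing their series with integrals. The $i$th term of $Z$ therefore has conditional mean
$$\mu_i=\int_{g_i}^{n_i}\Big(\frac1z-\psi'(z+1)\Big)dz\ge\frac{w_i}{2+1/g_i}\ge\frac{w_i}3 \tag{5}$$
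and conditional variance $\psi'(g_i+1)-\psi'(n_i+1)\le w_i$. With $\mu=\sum_{i\in I}\mu_i$, this gives
$$Z\ge\mu-\sqrt\mu\,O_P(1). \tag{6}$$

*Relating the loss to the budget.* We have $\sqrt{w_if_i}=a(\bar p_i)$ and $a(\bar p_i)/g_i=w_i/\sqrt{\bar p_i}$. Thus (5) implies
$$\sqrt{2\mu_if_i}\ge a(\bar p_i)\Big(1-\frac1{4g_i}\Big)\ge a(\bar p_i)-\sqrt{w_i/\bar p_i}.$$
Beta moments give $\mathbb E'[1/p_i]=1/\bar p_i$ and $\mathbb E'[\bar p_i/p_i+p_i/\bar p_i-2]\le w_i$. Also,
$$|a(p)-a(\bar p)|\le2|p^{-1/2}-\bar p^{-1/2}|\le2\bar p^{-1/2}\big|\sqrt{\bar p/p}-\sqrt{p/\bar p}\big|.$$
Hence $\mathbb E'|a(p_i)-a(\bar p_i)|\le2\sqrt{w_i/\bar p_i}$. Sum over $I$ and use Cauchy–Schwarz with (3):
$$A_I:=\sum_{i\in I}a(p_i)\le\sqrt{2\mu(B+\Gamma L)}+W',$$
where $W'\ge0$ and $\mathbb E'W'\le3\sum_{i\in I}\sqrt{w_i/\bar p_i}\le3\sqrt{3\mu\,\mathbb E'R}$. Since $\mathbb ER\le VL$ and $\Gamma L=o(B)$, it follows that
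$$A_I\le(1+o_P(1))\sqrt{2\mu B}. \tag{7}$$

*The revealed positions.* The positions outside $I$ form an initial segment $1,\dots,j$. If $j\ge1$, then $Y_{\le j}$ is one of at most $V|\mathcal T|$ prefixes. A union bound gives
$$\log(1/\pi(Y_{\le j}))\le\log\big(V(NL+V^d)\big)+O_P(1)=o_P(L).$$
Since $(1-p)^2\le\log(1/p)$, Cauchy–Schwarz yields
$$A-A_I\le\sqrt{R\log(1/\pi(Y_{\le j}))}=o_P(L).$$
By (7), $\mu\ge A^2/(2B)-o_P(\Delta)$. For each fixed $\epsilon>0$, (6) gives $Z\ge(1-\epsilon)\mu-O_P(1)$. As $A=O_P(L)$ and $\Delta\to\infty$,
$$-\log\bar\pi(Y)\ge J(Y)-o_P(\Delta).$$
Take $t=j_{1-\alpha-\delta}-\delta\Delta/2$. Coverage then makes the left side of (4) at least $\delta-o(1)$, which proves (b). $\square$

### A.2 Proof of Theorem 3.2

Since $\lambda H\le1/4$, we have $c_r\le2\lambda/r$ for $r\le M$. Also, $|\bar u_r-u_r|\le\omega_r\le1$. Consequently,
$$\sum_{r=1}^Mc_r\le2\lambda H\le\tfrac12,\qquad 1\le\varphi\le\tfrac32,\qquad|\zeta_k|\le\tfrac12 .$$
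We will repeatedly use
$$sp(1-p)^{s-1}\le\int_0^ps(1-z)^{s-1}dz\le1\qquad(s\ge1). \tag{8}$$
In this proof, $p_i$ denotes the probability that a completion of the current $y_S$ has token $y_i$ at position $i$. Put $\rho_i=\varphi(p_i)/\varphi(q_i)$.

**Step 1: normalization.** Let $\tilde p=\varphi(p)^{-1/\lambda}$. This is increasing in $p$, and $\tilde p\ge p$. Put $n_0=VL^2$ and $\theta=n_0e^{-n_0}$. All nonconstant coefficients of the binomial series are at most $\lambda$, so for $p\ge1/n_0$,
$$p^{-\lambda}-\varphi(p)\le\lambda(1-p)^M/p\le\lambda\theta.$$
Bernoulli's inequality and monotonicity give $\tilde p\le\max(p,1/n_0)/(1-\theta)$ for all $p$. Applied to the entries of a probability vector on $[V]$, the map $p\mapsto\tilde p$ therefore produces total mass at most $(1+L^{-2})/(1-\theta)\le e^{2/L^2}$.

For an order $\sigma=(i_0,\dots,i_{L-1})$, let $\tilde\pi_\sigma(y)$ be the product of $\tilde p_{i_k}$ over the rounds. The chain rule, and summation over tokens in reverse order, give
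$$\tilde\pi_\sigma(y)\ge\pi(y),\qquad \sum_y\tilde\pi_\sigma(y)\le e^{2/L}. \tag{9}$$

Fix $y$ and condition on everything before the correction step of round $k$. Imagine that all $M$ completions are generated independently of $\xi$, although only some are read. Averaging first over $\xi$ and then over the completions gives
$$\mathbb E\zeta_k=1-\langle\rho_i\rangle. \tag{10}$$
The index $i_k$ is chosen independently, so
$$\mathbb E[(1+\zeta_k)\rho_{i_k}]=(2-\langle\rho_i\rangle)\langle\rho_i\rangle\le1.$$
Thus $G=\prod_k(1+\zeta_k)\rho_{i_k}$ has expectation at most $1$. The output of the pass is $F=G\,\tilde\pi_\sigma(y)^\lambda$, and Hölder's inequality gives
$$\mathbb EF^{1-1/m}=\mathbb E\big[G^{1-1/m}\tilde\pi_\sigma(y)^{1/m}\big]\le\big(\mathbb E\tilde\pi_\sigma(y)\big)^{1/m}.$$
The passes are independent, and $\sigma$ is uniform for every $y$. Hence (9) implies (1).

**Step 2: reduction to second moments.** From now on, $y=Y\sim\pi$. By (9),
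$$\mathbb E\log\frac{\pi(Y)}{\hat\pi(Y)}\le\frac2L+\frac1\lambda\mathbb E[-\log G]. \tag{11}$$
Apply $-\log(1+z)\le-z+z^2$, valid for $z\ge-1/2$, to each factor of $G$. The linear terms cancel by (10), leaving
$$\mathbb E[-\log G]\le\sum_k\mathbb E\big[\zeta_k^2+\langle(\rho_i-1)^2\rangle\big]. \tag{12}$$

**Step 3: prediction error.** Let $h_k$ be the conditional entropy of $Y_i$ given $Y_S$, averaged over uniform $S$ of size $k$ and uniform $i\notin S$. Then $\log V\ge h_0\ge\dots\ge h_{L-1}\ge0$. Set $h_L=h_{L-1}$.

Let $k'\le k$ be the latest prediction round. The number $q_i$ is the value at $Y_i$ of an add-one estimate of the marginal in round $k'$. Given the order, this estimated distribution depends on $Y$ only through the tokens fixed by round $k'$. The bound $\mathbb E(\mathrm{Bin}(\ell,p)+1)^{-1}\le1/((\ell+1)p)$ and Jensen's inequality give
$$\mathbb E\langle-\log q_i\rangle\le h_{k'}+V/\ell,\qquad \mathbb E\langle1/q_i\rangle\le V^2. \tag{13}$$
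In round $k$, we also have $\mathbb E\langle-\log p_i\rangle=h_k$ and $\mathbb E\langle q_i/p_i\rangle\le1$. Since $\min(1,z^2)\le3(z+e^{-z}-1)$,
$$e_k:=\mathbb E\big\langle\min\{1,\log^2(p_i/q_i)\}\big\rangle\le3(h_{k'}-h_k+V/\ell).$$
Summing over blocks of $\ell$ rounds,
$$\sum_ke_k\le3(\ell\log V+VL/\ell)=O(\sqrt L). \tag{14}$$
By (8), $|(1-p)^r-(1-q)^r|\le\min\{1,|\log(p/q)|\}$. It follows that
$$\mathbb E\langle(\rho_i-1)^2\rangle\le4\lambda^2H^2e_k. \tag{15}$$

**Step 4: noise in the correction.** Cauchy–Schwarz and averaging over $\xi$ give
$$\mathbb E\zeta_k^2\le4\lambda^2H^2\max_{r\le M}\mathbb E\frac{(\bar u_r-u_r)^2}{\omega_r}. \tag{16}$$
Fix $r$. Let $u^*=\langle(1-p_i)^r/\varphi(q_i)\rangle$ be the conditional mean of $u_r$, and define the metric $D(z,z')=|\sqrt{z+1/r}-\sqrt{z'+1/r}|$. Since $\omega_r\ge\max\{1/r,u_r,\bar u_r\}$,
$$\frac{(\bar u_r-u_r)^2}{\omega_r}\le8D(\bar u_r,u_r)^2\le16D(\bar u_r,u^*)^2+16D(u^*,u_r)^2. \tag{17}$$

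For $0\le\beta\le1$, the function $p\mapsto\sqrt{\beta(1-p)^r+1/r}$ has range of length at most $1$ and is $1$-Lipschitz in $\log p$. The Lipschitz bound is direct for $r=1$ and follows from (8) with $s=r/2$ otherwise. The triangle inequality in $L^2$ of the free positions now gives
$$\mathbb ED(\bar u_r,u^*)^2\le e_k. \tag{18}$$

For the other term, $D(u^*,u_r)^2\le\min\{r(u_r-u^*)^2,|u_r-u^*|\}$. Its conditional mean is at most $\min\{r\nu,\sqrt\nu\}$, where $\nu$ is the conditional variance of $u_r$. The weights $1/\varphi(q_i)$ lie in $[0,1]$. Thus $\nu$ is at most the average, over pairs $i,j\notin S$, of the positive parts of the covariances of the indicators defining $u_r$.

For $i=j$, the covariance is at most $(1-p_i)^r$. For $i\ne j$, put $p_{ij}=\pi(Y_i,Y_j\mid Y_S)$ and $t=\max(p_i,p_j)$. The covariance is
$$(1-p_i-p_j+p_{ij})^r-(1-p_i)^r(1-p_j)^r\le r(1-t)^{r-1}(p_{ij}-p_ip_j)^+ .$$
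Write the resulting bound as $\nu\le\nu_1+\nu_2$. Here $\nu_2$ collects the pairs $i\ne j$ with $p_{ij}>2p_ip_j$, and $\nu_1$ collects the rest, including the diagonal.

Given $S$ and $Y_S$, let $\mathcal I_{ij}$ be the mutual information of $Y_i$ and $Y_j$. Its expected average over distinct free positions is $h_k-h_{k+1}$. We now average over the values of $(Y_i,Y_j)$, whose weights are $p_{ij}$.

- For an off-diagonal term of $\nu_1$, we have $p_{ij}\le2t^2$. Also, $r^2t^2(1-t)^{r-1}\le4$, by (8) with $s=(r+1)/2$. After multiplication by $r$, the term has mean at most $8\sum(p_{ij}-p_ip_j)^+$, summed over token pairs. Pinsker's inequality bounds this by $8\sqrt{\mathcal I_{ij}}$.
- By (8), the diagonal contributes at most $V/(L-k)$ to $\mathbb E[r\nu_1]$.
- For a term of $\nu_2$, use $p_{ij}\le t$ and (8). Its mean is at most $\sum_{p_{ij}>2p_ip_j}(p_{ij}-p_ip_j)\le3\mathcal I_{ij}$. The last step holds because $z\log z-z+1$ is nonnegative, and at least $(z-1)/3$ for $z\ge2$.

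Finally, $\min\{r\nu,\sqrt\nu\}\le2r\nu_1+\sqrt{2\nu_2}$, as one sees by considering which of $\nu_1,\nu_2$ is larger. Jensen's inequality gives, uniformly in $r$,
$$\mathbb ED(u^*,u_r)^2=O\Big(\sqrt{h_k-h_{k+1}}+\frac1{L-k}\Big). \tag{19}$$

**Step 5: loss and cost.** We have $\sum_k\sqrt{h_k-h_{k+1}}\le\sqrt{L\log V}$. Combining (11)–(19), the expected loss is at most $2/L+C_0\lambda H^2\sqrt L$, for a constant $C_0\ge4$ depending only on $V$. Choose $m=1+\lceil C_0H^2\sqrt L/\varepsilon\rceil$. This is at least $4H+1$, because $\varepsilon\le\sqrt L$.

The prediction steps use at most $2L$ queries per pass. By (13), the expected cost of a correction step is
$$\sum_{r=1}^M\mathbb E\omega_r\le H+\mathbb E\langle1/p_i\rangle+\mathbb E\langle1/q_i\rangle\le H+V+V^2 .$$
Since $H=O(\log L)$, the total is $O(mL\log L)=O(L^{3/2}\log^3L/\varepsilon)$. $\square$

### A.3 Proof of Theorem 3.3

**Part (a).** The full label space gives the upper bound. For the lower bound, let $\pi$ be uniform on a uniformly random set of $L(B+N)=e^{o(L)}$ strings. Coverage and expected size depend only on the acceptance probability of each string. We may therefore let all tests use the same $B+N$ samples.

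The label $Y$ is among these samples with probability at most $1/L$. Given the samples, symmetry shows that each unseen string equals $Y$ with probability at most $1/(V^L-B-N)$. Thus
$$\mathbb E|C|\ge(1-\alpha-1/L)(V^L-B-N),$$
whereas $K_\pi(\alpha')\le L(B+N)$.

**Upper bounds in (b) and (c).** Put $K=K_\pi(\alpha')$ and $\delta_0=(\alpha-\alpha')/4$. Calibrate on $n=L^2$ samples from $\pi$. Within an optimal set, the strings of probability below $\delta_0/K$ have total mass at most $\delta_0$. Hence
$$\Pr[-\log\pi(Y)\le\log(K/\delta_0)]\ge1-\alpha'-\delta_0. \tag{20}$$
By concavity of $\sqrt p(1-p)$,
$$\mathbb E[a(p_i)\mid Y_{<i}]\le(V-1)/\sqrt V.$$
The conditional second moment is at most $V$. The martingale variance bound gives $A(Y)\le L(V-1)/\sqrt V+O_P(\sqrt L)$, uniformly in $\pi$. Together with (20) and Theorem 3.1(a) for arbitrarily small $\delta$, this proves the sharp upper bound in (b).

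For the remaining upper bounds, consider a normalized score with expected loss at most $\varepsilon$ and expected cost at most $\delta_0B$. Its loss $Z$ has $\mathbb Ee^{-Z}\le1$, so $\mathbb EZ^+\le\varepsilon+1$. Return zero if more than $B$ queries are needed. Markov's inequality and (20) show that, with probability at least $1-\alpha+\delta_0$,
$$-\log\hat\pi(Y)\le\log(K/\delta_0)+(\varepsilon+1)/\delta_0 .$$
Theorem 4.1 then gives $\mathcal E\le O(1+\varepsilon)$. We apply this to three scores. We may assume $B\le L^2$, so that calibration fits within the preliminary allowance for large $L$.

- If $B=\Omega(L^2)$, use the main stage of Algorithm 1 with every $k_i$ equal to $k=\lfloor\delta_0B/(VL)\rfloor-1$. Its expected cost is at most $(k+1)VL$, and its expected loss is at most $L/(2k)=O(1)$.
- With infilling, put $s=\lfloor\sqrt B\rfloor$ and split a random order into at most $s$ blocks of length at most $\lceil L/s\rceil$. Before each block, draw $s$ completions of the tokens fixed so far. Multiply the resulting add-one predictions over all positions. This score is normalized. The calculation in (13)–(14) bounds its expected loss by $\lceil L/s\rceil\log V+VL/s=O(L/\sqrt B)$.
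- If $B\ge C_1L\log^3L$ for a large constant $C_1$, use Theorem 3.2 with $\varepsilon=C_1L^{3/2}\log^3L/B$. For smaller $B$, the preceding bound is already of at most this order.

This proves (c), and boundedness in (b) when $B=\Omega(L^2)$.

**Lower bound in (b).** Choose $\gamma$ with $\max(1,B^2/L^3)\ll\gamma\ll B/L$, which is possible because $L\ll B\ll L^2$. Make the first $d=\lceil2\log_2L\rceil$ tokens uniform. Give all later prefixes independent $\mathrm{Dirichlet}(\gamma,\dots,\gamma)$ vectors.

Under the joint law of $(\pi,Y)$, the $p_i$ with $i>d$ are i.i.d. $\mathrm{Beta}(\gamma+1,(V-1)\gamma)$. The Beta bounds in A.1 give
$$A(Y)/L\to(V-1)/\sqrt V\ \text{ in probability},\qquad \operatorname{Var}\log\pi(Y)\le L/\gamma=o(\Delta^2).$$
Put $h=-\mathbb E\log\pi(Y)$. Theorem 3.1(b), with $\delta$ arbitrarily small, yields
$$\log\mathbb E|C|\ge h+\Big(\frac{(V-1)^2}{2V}-o(1)\Big)\Delta. \tag{21}$$

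It remains to bound the benchmark. For fixed $\delta>0$, the mass $\pi\{y:-\log\pi(y)>h+\delta\Delta\}$ is an average of $V^d\ge L^2$ independent variables in $[0,1]$, one for each subtree at depth $d$. Its mean is $o(1)$. By Hoeffding's inequality, it exceeds $\alpha'$ with probability $e^{-\Omega(L^2)}$. Otherwise, $K_\pi(\alpha')\le e^{h+\delta\Delta}$. Since $K_\pi(\alpha')\le V^L$ always,
$$\mathbb EK_\pi(\alpha')\le e^{h+\delta\Delta}+o(1).$$
The supremum over $\pi$ of the size ratio is at least $\mathbb E|C|/\mathbb EK_\pi(\alpha')$. With (21), this proves the lower bound.

Finally, suppose $B/L^2\to0$ along a subsequence. Increase the budget to $\max(B,\lceil L^{3/2}\rceil)$. The lower bound and monotonicity in the budget show that $\mathcal E_{\rm cont}\to\infty$ along that subsequence. $\square$

### A.4 Proof of Theorem 4.1

The same randomized scoring rule is applied independently to each example. The calibration scores and the score of the test label are therefore exchangeable, and the usual rank argument [1] gives coverage.

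For size, (1) and Markov's inequality give $\mathbb E[\,|C(X)|\mid\hat t\,]\le e^{\hat t}$. The event $\hat t>t$ requires fewer than $(n+1)(1-\alpha)$ calibration scores to be at most $t$. This count would lie at least $n\delta-1\ge n\delta/2$ below its mean. By Hoeffding's inequality, the event has probability at most $e^{-n\delta^2/2}$, and on it $|C(X)|\le V^L$. $\square$
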